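\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{A Short Proof of Deterministic Phase Retrieval via PhaseLift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kech's theorem that PhaseLift recovers every signal in $\C^n$, up to a phase, from $5n-6$ explicit intensities, and of its extension to positive semidefinite matrices of rank at most $r$ with $4r(n-r)+n-2r$ outcomes. Both follow from one lemma, which is proved by inspecting a single null vector.
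\end{abstract}

\tableofcontents

\section{Introduction and Main Result}

In phase retrieval one observes finitely many intensities $|\langle v,x\rangle|^2$ of an unknown signal $x\in\C^n$ and asks for $x$ up to a global phase.

A generic choice of $4n-4$ vectors $v$ determines every signal \cite{BCE,CEHV}, and this number cannot be lowered by more than $O(\log n)$ \cite{HMW}. PhaseLift \cite{CESV,CSV} makes the reconstruction a convex problem. It treats the intensities as linear functions of $xx^*$ and searches the cone of positive semidefinite matrices, so that competitors of every rank have to be excluded. Chen et al.\ \cite{Chen} showed that $5n-6$ linear measurements, the trace included, can achieve this. Kech \cite{Kech} found explicit intensity measurements that do.

To state his result, let $n\ge2$, let $e_0,\dots,e_{n-1}$ be the standard basis of $\C^n$, and put
\begin{equation}\label{frame}
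v_\pm(t):=\sum_{j=0}^{n-1}t^je^{\pm ij\varphi}\,e_j,\qquad t\in\R,\quad \varphi:=\frac{\pi}{2n}.
\end{equation}

\begin{theorem}[{\cite[Theorem I.1]{Kech}}]\label{main}
Let $t_1,\dots,t_{2n-3}$ be distinct nonzero real numbers. PhaseLift recovers each $x\in\C^n$ up to a phase from its intensities with respect to the $5n-6$ vectors
\[
e_0,\dots,e_{n-1},\ v_+(t_1),\ v_-(t_1),\ \dots,\ v_+(t_{2n-3}),\ v_-(t_{2n-3}).
\]
\end{theorem}

In \cite{Kech} this is deduced from a theorem on matrices of rank at most $r$, Theorem V.3 there, which is the main result of that paper. Its proof has two parts. First, an inductive perturbation argument shows that a totally non-singular matrix has a totally non-singular orthogonal complement, and this provides a basis of the kernel of the measurement. Then, following \cite{Chen}, eigenvalue interlacing and an induction on signs of determinants show that every nonzero element of the kernel has at least $r+1$ eigenvalues of each sign.

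For rank one, the simplest earlier argument we know is that of Carmeli et al.\ \cite[Theorem 1]{CHKST}. It is written for five orthonormal bases but adapts to the vectors \eqref{frame}. After showing that two polynomials vanish, it proceeds by induction over growing blocks of the matrix, alternating a comparison of coefficients with the evaluation of $3\times3$ principal minors. For higher rank, Baldwin, Deutsch and Kalev \cite{BDK} argue with Schur complements, but they treat other measurements and allow an exceptional set of matrices.

Our contribution is a direct proof of both of Kech's theorems. It rests on the following fact (Lemma \ref{key}): \emph{if $X\ne Y$ are positive semidefinite, then the first nonzero antidiagonal of $X-Y$ has at most $\rank X$ nonzero entries above the main diagonal.} Compared with the earlier arguments, there are three gains.
\begin{enumerate}
\item The lemma takes a few lines, and its proof is the same for every rank. It needs no induction, no determinants and no eigenvalue inequalities.
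\item No basis of the kernel is constructed, so the complement lemma \cite[Lemma V.1]{Kech} is not needed. Each of the two theorems follows from Lemma \ref{key} independently of the other.
\item Total non-singularity is weakened to a condition on the maximal minors alone, and this condition is also necessary.
\end{enumerate}

Several ingredients are borrowed. The first nonzero diagonal or antidiagonal of a matrix $Z$ gives a triangular submatrix, and so has at most $\rank Z$ nonzero entries. This is used by Roth \cite{Roth}, by Cubitt, Montanaro and Winter \cite{CMW}, and by Forbes and Shpilka \cite{FS}, who read the measurements as parity checks on antidiagonals, as we do. That bound is not enough here, because $X-Y$ may have full rank. For matrices with equal diagonals, the \emph{statement} of our lemma is a reformulation of the eigenvalue count in \cite{Chen,Kech}. What we add is its proof, which combines the triangular structure with the standard implication \eqref{null} below, familiar from facial reduction in matrix completion \cite{DW}. Finally, we pass from intensities to vanishing polynomials as in \cite{Jaming,CHKST}.

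\section{Preliminaries}

We largely keep the notation of \cite{Kech}. Rows and columns are numbered from $0$. We write $H(n)$ for the real space of Hermitian $n\times n$ matrices with inner product $\tr(XY)$, $\mathcal S^n$ for its positive semidefinite cone, and $\mathcal S^n_r$ for the elements of $\mathcal S^n$ of rank at most $r$. Positivity enters only through the implication
\begin{equation}\label{null}
Y\in\mathcal S^n,\quad u^*Yu=0\quad\Longrightarrow\quad Yu=0,
\end{equation}
which holds because $u^*Yu=\|Y^{1/2}u\|^2$.

A tuple $G=(G_1,\dots,G_m)$ in $H(n)$ defines the measurement $M_G(X):=(\tr(G_1X),\dots,\tr(G_mX))$.

\begin{definition}[$r$-complete]
The tuple $G$ is \emph{$r$-complete} if, for $X\in\mathcal S^n_r$ and $Y\in\mathcal S^n$, the equality $M_G(X)=M_G(Y)$ forces $X=Y$.
\end{definition}

Given an outcome $b$, PhaseLift solves the semidefinite program
\begin{equation}\label{sdp}
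\text{minimize }\tr(Y)\quad\text{subject to}\quad Y\in\mathcal S^n,\ M_G(Y)=b.
\end{equation}
If $G$ is $r$-complete and $b=M_G(X)$ with $X\in\mathcal S_r^n$, then $X$ is the only feasible point, and hence the unique minimizer.

For $0\le k\le 2n-2$, the $k$-th \emph{antidiagonal} of $Z\in H(n)$ consists of the entries $Z_{jl}$ with $j+l=k$. Its part strictly above the main diagonal is the vector
\[
d_k(Z):=(Z_{j,k-j})_{j\in D_k},\qquad D_k:=\{j: 0\le j<k-j\le n-1\},
\]
of length $\gamma_k=\lceil \min(k,2n-2-k)/2\rceil$. For $w\in\C^{\gamma_k}$, let $\iota_k(w)\in H(n)$ be the matrix with zero diagonal that is supported on the $k$-th antidiagonal and satisfies $d_k(\iota_k(w))=w/\sqrt2$. For real vectors $a$ we then have
\begin{equation}\label{pair}
\tr(\iota_k(a)Z)=\sqrt2\,a^t\re d_k(Z),\qquad
\tr(\iota_k(ia)Z)=\sqrt2\,a^t\im d_k(Z).
\end{equation}

\section{Reconstruction of Low-Rank Positive Matrices}

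We state the results here, beginning with rank one. The two theorems are proved in Section \ref{proofs}.

\begin{theorem}\label{rankone}
Let $G$ consist of the matrices $vv^*$, where $v$ runs through the $5n-6$ vectors of Theorem \ref{main}. Then $G$ is $1$-complete.
\end{theorem}

Normalizing the members of $G$, as is done in \cite{Kech}, does not affect this property. Since $\tr(vv^*xx^*)=|\langle v,x\rangle|^2$, and since $xx^*$ determines $x$ up to a phase, we obtain the precise form of Theorem \ref{main}.

\begin{corollary}[Phase retrieval]
For this $G$ and every $x\in\C^n$, the program \eqref{sdp} with $b=M_G(xx^*)$ has $xx^*$ as its unique minimizer.
\end{corollary}

For general rank, let $1\le r<n/2$ and set
\[
K:=\{2r-1,\dots,2(n-r)-1\},\qquad
C^n_r:=\{X\in H(n): d_k(X)=0\text{ for all }k\in K\}.
\]
Note that $\gamma_k\ge r$ for $k\in K$.

\begin{theorem}\label{rankr}
For each $k\in K$ let $A_k,A'_k$ be real $\gamma_k\times r$ matrices. Let $G$ consist of a basis of $C^n_r$ and, for each $k\in K$, the $2r$ matrices $\iota_k(a)$ and $\iota_k(ia')$, where $a$ runs through the columns of $A_k$ and $a'$ through those of $A'_k$. Then $|G|=4r(n-r)+n-2r$. Moreover, $G$ is $r$-complete if and only if
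\begin{equation}\label{rows}
\text{in each of the matrices $A_k$ and $A'_k$, any $r$ rows are linearly independent.}
\end{equation}
\end{theorem}

A totally non-singular matrix is one whose minors of all orders are nonzero. Such matrices satisfy \eqref{rows}, so Theorem \ref{rankr} contains \cite[Theorem V.3]{Kech}. Vandermonde matrices give an explicit choice.

\begin{corollary}[Low-rank recovery]\label{vand}
Let $t_1,\dots,t_r$ be distinct nonzero real numbers of the same sign, and let $A_k=A'_k$ have the columns $(1,t_s,\dots,t_s^{\gamma_k-1})^t$, $1\le s\le r$. Then every $X\in\mathcal S^n_r$ is the unique minimizer of \eqref{sdp} with $b=M_G(X)$.
\end{corollary}

\begin{proof}
A dependence among $r$ rows would be a nonzero real polynomial with at most $r$ terms that vanishes at $t_1,\dots,t_r$. By Descartes' rule of signs, such a polynomial has at most $r-1$ roots of each sign. So \eqref{rows} holds.
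\end{proof}

\begin{remark}
This special case is stated in \cite[Theorem III.3]{Kech} without a restriction on the signs, but some restriction is needed. Take $n=6$, $r=2$, $t_1=-1$, $t_2=1$ and
\[
X_\pm:=(e_0\pm e_5)(e_0\pm e_5)^*+(e_2\mp e_3)(e_2\mp e_3)^*\in\mathcal S^6_2.
\]
The difference $X_+-X_-$ is supported on the antidiagonal $k=5$, and $d_5(X_+-X_-)=(2,0,-2)^t$ is orthogonal to both columns $(1,\pm1,1)^t$. Hence $M_G(X_+)=M_G(X_-)$. For nodes of mixed signs, \eqref{rows} is the exact criterion. In Theorem \ref{main} the signs are arbitrary.
\end{remark}

\begin{remark}
The stability bounds in \cite[Section IV]{Kech} assume only $r$-completeness, so they apply whenever \eqref{rows} holds. We make no new claim about their constants.
\end{remark}

\section{Technical Appendix}\label{proofs}

Both proofs use the following lemma.

\begin{lemma}\label{key}
Let $X,Y\in\mathcal S^n$ and $Z:=X-Y$. If $Z_{jl}=0$ whenever $j+l<k$, then $d_k(Z)$ has at most $\rank X$ nonzero entries.
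\end{lemma}

\begin{proof}
Let $J:=\{j\in D_k: Z_{j,k-j}\ne0\}$ and suppose that $|J|>\rank X$. Then $Xu=0$ for some $u\neq0$ supported in $J$. All elements of $J$ are smaller than $k/2$, so $Z$ vanishes on $J\times J$, and therefore $u^*Yu=u^*Xu=0$. By \eqref{null} we get $Yu=0$, and so $Zu=0$. But if $j$ is the largest index with $u_j\ne0$, then
\[
(Zu)_{k-j}=\sum_{l\le j}Z_{k-j,l}\,u_l=Z_{k-j,j}\,u_j\ne0,
\]
because $(k-j)+l<k$ for $l<j$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{rankr}}

\begin{proof}
\textbf{Sufficiency.} Assume \eqref{rows}. Let $X\in\mathcal S^n_r$ and $Y\in\mathcal S^n$ have the same outcome, and suppose that $Z:=X-Y\ne0$. Let $k$ be the index of the first nonzero antidiagonal of $Z$. Since $Z$ is orthogonal to $C^n_r$, it vanishes on the main diagonal and on all antidiagonals with index outside $K$. Thus $k\in K$ and $d_k(Z)\ne0$. By \eqref{pair},
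\[
A_k^t\re d_k(Z)=0,\qquad (A'_k)^t\im d_k(Z)=0.
\]
By Lemma \ref{key}, these are linear relations among at most $r$ rows of $A_k$ and of $A'_k$, respectively. By \eqref{rows} both are trivial. So $d_k(Z)=0$, a contradiction.

\textbf{Cardinality.} The space $C^n_r$ has $n$ real parameters on the diagonal and $\sum_{k=1}^{2r-2}\lceil k/2\rceil=r(r-1)$ complex parameters in each of two corners. As $|K|=2n-4r+1$,
\[
|G|=n+4r(r-1)+2r(2n-4r+1)=4r(n-r)+n-2r.
\]

\textbf{Necessity.} This part is not needed for the results of \cite{Kech}. Suppose that $A_k^tw=0$ for a real $w\ne0$ with at most $r$ nonzero entries. Then $M_G(\iota_k(w))=0$ by \eqref{pair}. After a permutation of the basis, $\iota_k(w)$ is the direct sum of a zero matrix and at most $r$ traceless $2\times2$ blocks. Its positive and negative parts are therefore distinct elements of $\mathcal S^n_r$ with the same outcome. If instead $(A_k')^tw=0$, use $\iota_k(iw)$.
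\end{proof}

\subsection{Proof of Theorem \ref{rankone}}

\begin{proof}
Let $X\in\mathcal S^n_1$ and $Y\in\mathcal S^n$ have the same outcome, and put $Z:=X-Y$. The measurements $e_je_j^*$ show that $Z$ has zero diagonal. Hence the two polynomials
\[
p_\pm(t):=v_\pm(t)^*Zv_\pm(t)=\sum_{j,l}Z_{jl}\,e^{\pm i(l-j)\varphi}\,t^{j+l}
\]
have degree at most $2n-3$ and vanish at $0$. They also vanish at $t_1,\dots,t_{2n-3}$, so both are identically zero.

Suppose that $Z\ne0$. By Lemma \ref{key}, its first nonzero antidiagonal has just two nonzero entries, $z=Z_{jl}$ and $\bar z=Z_{lj}$ with $j<l$. With $\theta:=(l-j)\varphi\in(0,\pi/2)$, the coefficients of $t^{j+l}$ in $p_\pm$ give
\[
0=\re(ze^{\pm i\theta})=\cos\theta\,\re z\mp\sin\theta\,\im z.
\]
Neither $\cos\theta$ nor $\sin\theta$ is zero. So $z=0$, a contradiction.
\end{proof}

\end{document}
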